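\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\noindent\textbf{Proof.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\tr}{^{\mathrm{T}}}
\newcommand{\sg}[1]{\lceil #1\rfloor}

\begin{document}

\title{The critical growth for prescribed-time control of uncertain chained nonholonomic systems by smooth output feedback from every initial time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how fast the uncertainty of a chained nonholonomic system may grow if smooth output feedback is to steer the system to zero at a prescribed time. The system has $n+1\geq3$ states, of which the first two are measured. Its drift has a lower triangular bound consisting of linear terms and powers $p>1$ of the states. Convergence is required from every initial time and every initial state of plant and controller. Zhang, Zhou, Fan and Lam treated linear growth. We prove that a smooth finite-dimensional controller exists if and only if $p\leq(2n-1)/(2n-2)$. More generally, a continuous controller whose first input law is locally H\"older with exponent $\alpha\in(0,1]$ exists if and only if $p\leq1+1/((1+\alpha)(n-1))$. A chain of integrators tolerates every $p<n/(n-1)$, so smoothness costs half of this superlinear range. The reason is that the first input must reverse its sign, and a finite escape that ends at the reversal can remain invisible at the output. The positive result is obtained with an explicit observer-based controller that has one adaptive gain.
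\end{abstract}

\section{Introduction}

Chained nonholonomic systems model wheeled robots and vehicles with trailers. By Brockett's condition \cite{Brockett}, they cannot be stabilized by smooth time-invariant state feedback. One remedy is discontinuous or switching feedback \cite{Astolfi}, which has been extended to uncertain drift and to output feedback \cite{Jiang,Ge,Du}. Another is smooth time-varying feedback \cite{Teel,Tian}, which avoids singularities in the state and chattering. This raises the question of whether a smooth controller can tolerate as much uncertainty as a less regular one.

Prescribed-time control uses gains that grow without bound in order to reach the origin at a time $T$ fixed in advance \cite{Song,KKK,ZhouShi}. It has been applied to high-order chained systems \cite{Zhang22} and to extended Heisenberg systems \cite{Zhang25}. The work closest to ours is that of Zhang, Zhou, Fan and Lam \cite{ZZFL}, who gave smooth prescribed-time state and output feedback for chained systems whose drift has a known linear growth bound. The limitations of prescribed-time control established in \cite{Aldana,Abdel} concern measurement noise and the size of the gains. Limits on growth are known for a chain of $n$ integrators. Mazenc, Praly and Dayawansa \cite{MPD} showed that, above the exponent $n/(n-1)$, the last state can escape in finite time while the output stays bounded, which rules out global output feedback. Andrieu, Praly and Astolfi \cite{APA} achieved global stabilization for exponents arbitrarily close to this value. We know of no corresponding sharp result for nonholonomic systems.

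This paper finds how far the growth assumption of \cite{ZZFL} can be relaxed under output feedback. A chained system loses observability when its first input $u_0$ vanishes, and a continuous controller must let $u_0$ vanish in order to reverse. First, we construct a solution that escapes exactly at a zero of $u_0$, with bounded output. Second, we design a controller that speeds up the reversal when the output grows. For a common growth exponent $p>1$, and convergence from every initial time and state, the two results match: a continuous finite-dimensional controller whose law for $u_0$ is locally $\alpha$-H\"older exists if and only if
\[
p\leq1+\frac{1}{(1+\alpha)(n-1)}.
\]
For $\alpha=1$ the controller can be taken smooth.

These results add to the literature in two ways. The smooth design of \cite{ZZFL} is extended from linear growth with known constants to the exponent $(2n-1)/(2n-2)$, endpoint included, with unknown constants. In addition, the obstruction lies strictly below that of \cite{MPD} and depends on the regularity of the controller. For $(2n-1)/(2n-2)<p<n/(n-1)$, a H\"older continuous controller solves the problem and no smooth one does. The obstruction chooses the initial time. It also holds with initial time zero for a class of laws for $u_0$ that contains the one in \cite{ZZFL}, but we do not claim it for all controllers that are only started at time zero. The idea of an escape that the output does not reveal is due to \cite{MPD}. The dynamic scaling and the monotone adaptive gain in our design follow \cite{PJ,LeiLin}.

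\textbf{Notation:} We write $\sg{a}^{q}=|a|^{q}\,\mathrm{sign}\,a$ and $s=T-t$, and $\|\cdot\|$ is the Euclidean norm. The letters $C$ and $\kappa$ denote positive constants that may change from line to line. Once a solution is fixed, they may depend on it. ``Near $t_1$'' means on some interval $[t_2,t_1)$.

\section{Problem Introduction and Preliminaries}

\subsection{Problem Introduction}

Let $n\geq2$ and $T>0$. We study the system of \cite{ZZFL},
\begin{equation}
\left\{
\begin{aligned}
\dot x_0&=u_0,\\
\dot x_i&=u_0x_{i+1}+\phi_i(t,u,x),\quad 1\leq i\leq n-1,\\
\dot x_n&=u+\phi_n(t,u,x),\\
y&=[x_0,x_1]\tr,
\end{aligned}
\right. \label{sys}
\end{equation}
with $x=[x_1,\ldots,x_n]\tr$, scalar inputs $u_0,u$, and measured output $y$.

\begin{assumption}\label{ass}
The functions $\phi_i$ are continuous and, for a constant $c>0$ and exponents $p_{ij}>1$,
\[
|\phi_i(t,u,x)|\leq c\sum_{j=1}^{i}\left(|x_j|+|x_j|^{p_{ij}}\right),\quad 1\leq i\leq n.
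\]
\end{assumption}

Only the linear terms are allowed in \cite{ZZFL}. By a \emph{controller} we mean a system
\begin{equation}
\dot\eta=f(t,\eta,y),\quad u_0=k_0(t,\eta,y),\quad u=k(t,\eta,y), \label{ctrl}
\end{equation}
of any dimension $N\geq0$, with $f,k_0,k$ continuous on $[0,T)\times\mathbf R^N\times\mathbf R^2$. Nothing is assumed about their growth, either in $(\eta,y)$ or as $t\to T$. The controller is \emph{of class} $\alpha\in(0,1]$ if $k_0$ is locally H\"older with exponent $\alpha$, jointly in its arguments. It is \emph{smooth} if $f,k_0,k$ are $C^\infty$, and then it is of class $1$.

\begin{problem}\label{prob}
Given $T$, $c$ and the $p_{ij}$, find a controller with the following property. For all $\phi_i$ satisfying Assumption \ref{ass}, every $t_0\in[0,T)$ and every value of $(x_0,x,\eta)$ at $t_0$, each maximal solution of (\ref{sys}), (\ref{ctrl}) is defined on $[t_0,T)$, $\eta$ is bounded, and $x_0,x,u_0,u$ tend to zero as $t\to T$.
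\end{problem}

Allowing every $t_0$ is the usual meaning of a global property of a time-varying system. It ensures that the loop recovers if its state is displaced at an unknown time. The Lyapunov inequalities in \cite{ZZFL} can be integrated from any $t_0$, so the design there has this property under linear growth. As in \cite{ZZFL}, convergence is required and Lyapunov stability is not.

For a given $\alpha$, the weights and the critical exponents are
\begin{equation}
\mu_j=(1+\alpha)(j-1)\quad(1\leq j\leq n),\qquad p_{ij}^{*}=\frac{\mu_i+1}{\mu_j}\quad(2\leq j\leq i\leq n). \label{crit}
\end{equation}

\subsection{Preliminaries}

Let $A$ be the $n\times n$ matrix with ones on the superdiagonal and zeros elsewhere, and let $b=[0,\ldots,0,1]\tr$, $H=[1,0,\ldots,0]$ and $D=\mathrm{diag}\{0,1,\ldots,n-1\}$.

\subsubsection{An estimate of the unmeasured states}

For an integer $m\geq4$, put
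\begin{equation}
d_j=j-1+\frac3m,\qquad \theta_m=\max_{1\leq j\leq i\leq n}\,(d_jp_{ij}-d_i). \label{theta}
\end{equation}
The numbers $\theta_m$ are positive and decrease to $\theta_\infty=\max_{j\leq i}\{(j-1)p_{ij}-(i-1)\}$ as $m\to\infty$.

\begin{lemma}\label{lem1}
Let Assumption \ref{ass} hold and $\theta_m<1$. Let $x$ solve (\ref{sys}) on $[t_2,t_1)\subset[0,T)$ with continuous inputs. Suppose that a nondecreasing function $\Gamma\geq1$, a continuous function $g\geq0$ and a constant $M$ satisfy, on this interval,
\[
\frac{\Gamma^{\theta_m-1}}{M}\leq|u_0|\leq M,\qquad
|u|\leq M\left(1+|u_0|\Gamma^ng\right),\qquad
\int_{t_2}^{t}\left(|x_1|^m+g^m\right)\leq M\Gamma(t).
\]
Then $|x_j|\leq C\Gamma^{d_j}$ on $[t_2,t_1)$ for $1\leq j\leq n$.
\end{lemma}

\begin{proof}
Let $\rho=\max_j|x_j|^{1/d_j}$ and suppose that $\rho/\Gamma$ is unbounded. Given $\Lambda>1$, take $t$ with $\rho(t)\geq\Lambda\Gamma(t)$. Let $t'$ maximize $\rho$ on $[t_2,t]$ and put $R=\rho(t')\geq\Lambda$. Then $\rho\leq R$ and $\Gamma\leq R/\Lambda$ on $[t_2,t']$. As $\Lambda\to\infty$ we have $t'\to t_1$. Hence, for large $\Lambda$, there is an interval $J\subset[t_2,t']$ with right end $t'$ and $\int_J|u_0|=1/R$. By the lower bound on $|u_0|$, its length satisfies
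\begin{equation}
|J|\leq M\Lambda^{\theta_m-1}R^{-\theta_m}. \label{len}
\end{equation}

Let $\sigma$ be the constant sign of $u_0$. On $J$, use the variables $X_i=\sigma^{i-1}x_i/R^{d_i}$ and the time $\varsigma=R\int|u_0|\,\mathrm dt\in[0,1]$. Then $\max_i|X_i(1)|=1$ and
\[
\frac{\mathrm dX}{\mathrm d\varsigma}=AX+E,\qquad
\int_0^1\|E\|\,\mathrm d\varsigma\leq\sum_{i=1}^nR^{-d_i}\int_J|\phi_i|+R^{-d_n}\int_J|u|.
\]
On $J$ we have $|\phi_i|\leq2ncR^{d_i+\theta_m}$, and H\"older's inequality gives
\[
\int_J|u|\leq M|J|+MR^n\Big(\int_J|u_0|\Big)^{1-\frac1m}\Big(\int_J|u_0|g^m\Big)^{\frac1m}\leq CR^{n-1+\frac2m}.
\]
Together with (\ref{len}), this yields, with $C$ independent of $\Lambda$,
\[
\int_0^1\|E\|\,\mathrm d\varsigma\leq C\big(\Lambda^{\theta_m-1}+R^{-1/m}\big),\qquad
\int_0^1|X_1|^m\,\mathrm d\varsigma=R^{-2}\int_J|u_0||x_1|^m\leq\frac{M^2}{R}.
\]
Since $(A,H)$ is observable, variation of constants gives $\|X(1)\|\leq C\int_0^1(|X_1|+\|E\|)\,\mathrm d\varsigma$. The right side tends to zero as $\Lambda\to\infty$, a contradiction.
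\end{proof}

\subsubsection{A pair of Lyapunov inequalities}

Inequalities of the following type are known from \cite{PJ}. We include a short proof.

\begin{lemma}\label{lem2}
For every $m>0$ there are $K\in\mathbf R^{1\times n}$, $L\in\mathbf R^{n\times1}$ and a symmetric $P>0$ such that
\begin{equation}
\mathcal A\tr P+P\mathcal A<0,\qquad \mathcal DP+P\mathcal D+\frac2mP>0, \label{lmi}
\end{equation}
where $\mathcal A=\begin{bmatrix}A-bK&LH\\0&A-LH\end{bmatrix}$ and $\mathcal D=\mathrm{diag}\{D,D\}$.
\end{lemma}

\begin{proof}
For $q>1$ let $W_{ij}=(-1)^{i+j}q^{(i+j)^2}$. Then $W=\Delta G\Delta$, where $\Delta=\mathrm{diag}\{(-1)^iq^{2i^2}\}$ and $G_{ij}=q^{-(i-j)^2}$, and $G\to I$ as $q\to\infty$. Let $S$ be the matrix that reverses the order of the coordinates. For large $q$ we have $W>0$ and $EW+WE>0$ for both $E=D+I/m$ and $E=SDS+I/m$.

The leading $(n-1)\times(n-1)$ block of $AW+WA\tr$ has entries $-2(-1)^{i+j}q^{(i+j+1)^2}$. It is diagonally congruent to the same block of $-2G$, hence negative definite. Therefore $AW+WA\tr-2\beta_1bb\tr<0$ for large $\beta_1$. Put
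\[
P_1=W^{-1},\quad P_2=SWS,\quad K=\beta_1b\tr P_1,\quad L=\beta_1P_2^{-1}H\tr.
\]
Since $SAS=A\tr$ and $Sb=H\tr$, the matrices $P_1$ and $P_2$ satisfy the strict Lyapunov inequalities for $A-bK$ and $A-LH$, respectively. Both satisfy $DP_i+P_iD+2P_i/m>0$. Take $P=\mathrm{diag}\{P_1,\beta_2P_2\}$ with $\beta_2$ large.
\end{proof}

\section{Finite Escape at the Reversal}

The obstruction already occurs for one known, time-invariant plant satisfying Assumption \ref{ass}, namely
\begin{equation}
\phi_i=c\sg{x_i}^{p_{ii}},\quad 1\leq i\leq n. \label{bad}
\end{equation}

\begin{theorem}\label{the1}
Let $\alpha\in(0,1]$ and $c>0$, and suppose that $p_{jj}>p_{jj}^*$ for some $j\geq2$. Take any controller of class $\alpha$ for which $k_0$ takes both signs. Then the closed loop (\ref{sys}), (\ref{ctrl}), (\ref{bad}) has a solution on some interval $[t_0,t_1)$, $0\leq t_0<t_1<T$, along which $y,\eta,u_0,u$ are bounded and $\|x(t)\|\to\infty$ as $t\to t_1$. Consequently, no controller of class $\alpha$ solves Problem \ref{prob}.
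\end{theorem}

\begin{proof}
If $k_0$ does not take both signs, then $x_0$ cannot tend to zero from both $1$ and $-1$. So the last assertion follows from the first. Put $\zeta=(\eta,x_0)$, $F=(f,k_0)$, $g_i=k_0x_{i+1}$ for $i<n$, and $g_n=k$. The closed loop is
\begin{equation}
\dot\zeta=F(t,\zeta,x_1),\qquad \dot x_i=g_i+c\sg{x_i}^{p_{ii}}. \label{cl}
\end{equation}

\emph{Case 1: the function $k_0(t_0,\zeta^*,\cdot)$ takes both signs for some $(t_0,\zeta^*)$.} By continuity there are $a<a'$, $\sigma\in\{-1,1\}$ and $\varepsilon\in(0,T-t_0)$ such that
\[
\sigma k_0(t,\zeta,a)\geq\kappa,\quad\sigma k_0(t,\zeta,a')\leq-\kappa
\quad\text{for }t\in[t_0,t_0+\varepsilon],\ \|\zeta-\zeta^*\|\leq\varepsilon.
\]
Consider the region defined by these bounds on $(t,\zeta)$ and by
\[
a\leq x_1\leq a',\qquad\sigma x_2\geq R,\qquad|x_i|\leq1\quad(i\geq3).
\]
For large $R$, in this region $\dot x_1>0$ at $x_1=a$, $\dot x_1<0$ at $x_1=a'$, and $\sigma\dot x_2\geq\frac c2|x_2|^{p_{22}}$. The derivatives of $\zeta,x_3,\ldots,x_n$ do not involve $x_2$, so they are bounded there independently of $R$.

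Start at $t_0$ with $\zeta=\zeta^*$, $x_1=(a+a')/2$, $x_2=\sigma R$ and $x_i=0$ for $i\geq3$. The solution cannot leave the region before $t_0+h$, where $h\in(0,\varepsilon)$ is independent of $R$. For large $R$, the state $x_2$ therefore escapes inside the region, within time $2R^{1-p_{22}}/(c(p_{22}-1))<h$.

\emph{Case 2: there is no such $(t_0,\zeta^*)$.} The two sets
\[
\Omega_\pm=\{(t,\zeta)\in(0,T)\times\mathbf R^{N+1}:\ \pm k_0(t,\zeta,x_1)>0\text{ for some }x_1\}
\]
are open, nonempty and disjoint. They cannot cover a connected set, so there is $(t_1,\zeta^*)$ with $0<t_1<T$ and
\begin{equation}
k_0(t_1,\zeta^*,x_1)=0\quad\text{for all }x_1. \label{neutral}
\end{equation}
We construct a solution that escapes just as $(t,\zeta)$ reaches this point.

Let $j\geq2$ be the smallest index with $p_{jj}>p_{jj}^*$, and put
\[
\mu=\frac{1}{p_{jj}-1},\qquad\lambda=\frac{\mu}{\mu_j}\in(0,1),\qquad\tau=t_1-t.
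\]
With $x_j=w^{-\mu}$ and $w>0$, the $j$th equation of (\ref{cl}) becomes $\dot w=-(c+w^{\mu+1}g_j)/\mu$. Let $M\geq1$ bound $\|F\|$ and $|k|$ for $t\leq t_1$, $\|\zeta-\zeta^*\|\leq1$ and $|x_1|\leq1$. For $0<h\leq\min\{t_1,1/M\}$, let $\mathcal S$ be the set of continuous functions $(\zeta,w,(x_i)_{i\neq j})$ on $[t_1-h,t_1)$ such that
\[
\|\zeta-\zeta^*\|\leq M\tau,\qquad
\frac{c\tau}{2\mu}\leq w\leq\frac{2c\tau}{\mu},\qquad
|x_i|\leq\tau^{-\lambda\mu_i}\ \ (1\leq i<j),\qquad
|x_i|\leq1\ \ (i>j).
\]
In particular $|x_1|\leq1$. The set $\mathcal S$ is nonempty, convex, and closed under locally uniform convergence. Define a map on $\mathcal S$ by
\begin{equation}
\begin{gathered}
\zeta^+(t)=\zeta^*-\int_t^{t_1}F,\qquad
w^+(t)=\frac1\mu\int_t^{t_1}\left(c+w^{\mu+1}g_j\right),\\
x_i^+(t)=\int_{t_1-h}^{t}\left(g_i+c\sg{x_i}^{p_{ii}}\right)\quad(i\neq j).
\end{gathered} \label{map}
\end{equation}

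We show that it maps $\mathcal S$ into itself for small $h$. The constants below depend neither on $h$ nor on the element of $\mathcal S$. The bound on $\zeta^+$ is immediate. For $i\geq j$ we have $|g_i|\leq C$, so $w^+$ and the $x_i^+$ with $i>j$ satisfy their bounds when $h$ is small. By (\ref{neutral}) and H\"older continuity,
\[
|k_0(t,\zeta,x_1)|=|k_0(t,\zeta,x_1)-k_0(t_1,\zeta^*,x_1)|\leq C\tau^\alpha.
\]
Let $i<j$. Then $|x_{i+1}|\leq C\tau^{-\lambda\mu_{i+1}}$ and $\mu_{i+1}=\mu_i+1+\alpha$. Moreover $p_{ii}\mu_i\leq\mu_i+1$, by the choice of $j$ and because $\mu_1=0$. Since $\tau\leq1$,
\[
|g_i|+c|x_i|^{p_{ii}}\leq C\tau^{-\lambda\mu_i-\lambda},\qquad\text{so}\qquad
|x_i^+(t)|\leq\frac{Ch^{1-\lambda}}{1-\lambda}\,\tau^{-\lambda\mu_i}.
\]
This is the required bound when $h$ is small.

The integrands in the first line of (\ref{map}) are uniformly bounded, and those in the second line are uniformly bounded on compact subintervals. Hence the map is continuous by dominated convergence, and its image is relatively compact by the Arzel\`a--Ascoli theorem. The Schauder--Tychonoff theorem gives a fixed point. It solves (\ref{cl}), with $\zeta$ and $x_1$ bounded and $x_j=w^{-\mu}\to\infty$. The inputs are bounded because $k_0$ and $k$ are continuous.
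\end{proof}

The proof uses no convergence requirement, so it also rules out global asymptotic regulation, from every initial time, by controllers of class $\alpha$ defined for all $t\geq0$. For the following controllers the initial time need not be chosen.

\begin{proposition}\label{prop}
In Theorem \ref{the1}, suppose also that $k_0$ depends only on $(t,\eta,x_0)$ and takes both signs at $t=0$. Then the escaping solution can be taken with $t_0=0$.
\end{proposition}

\begin{proof}
Choose $\zeta_\pm$ with $\pm k_0(0,\zeta_\pm)>0$. For every small $t_1>0$, the segment from $\zeta_-$ to $\zeta_+$ contains a point $\zeta^*$ satisfying (\ref{neutral}). The constants $M$ and $C$ in Case 2 can be chosen uniformly for $t_1\leq T/2$ and $\zeta^*$ on this segment. Hence $h=t_1$ is admissible when $t_1$ is small.
\end{proof}

The law $u_0=-3x_0/s-\beta s/2$ of \cite{ZZFL} satisfies these conditions with $\alpha=1$. If some $p_{jj}$ exceeds $(2j-1)/(2j-2)$, this law therefore cannot be completed by any continuous output feedback for $u$, even when only $t_0=0$ is considered.

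\section{Observer-Based Output Feedback up to the Critical Growth}

Fix $\alpha\in(0,1]$ and suppose that
\begin{equation}
p_{jj}\leq p_{jj}^*\quad(2\leq j\leq n),\qquad p_{ij}<p_{ij}^*\quad(2\leq j<i\leq n). \label{cond}
\end{equation}
The exponents $p_{i1}$ are unrestricted. Then $\theta_\infty\leq1/(1+\alpha)<1$, so there is an even $m\geq4$ with
\begin{equation}
\theta_m<1-\frac1m. \label{m}
\end{equation}
Take $K=[K_1,\ldots,K_n]$, $L$ and $P$ satisfying (\ref{lmi}) for this $m$. Let $\chi:\mathbf R\to[0,1]$ be smooth and nonincreasing, with $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty)$. The controller has states $\xi\in\mathbf R^n$ and $r>0$, and uses the signals
\[
\gamma=r+\Big(\frac Ts\Big)^m,\quad v=-\frac{x_0}{s^2},\quad\bar v=\frac{v}{\sqrt{1+v^2}},\quad\omega=\chi(\gamma v),\quad\ell=(1-2\omega)\gamma.
\]
It is given by
\begin{equation}
\left\{
\begin{aligned}
u_0&=2s\sqrt{1+v^2}\;\sg{\bar v-\omega}^{\alpha}\max\{\bar v,\omega\}^{1-\alpha},\\
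u&=-u_0\sum_{i=1}^nK_i\ell^{\,n+1-i}\xi_i,\\
\dot\xi&=u_0A\xi+bu+u_0\,\mathrm{diag}\{\ell,\ldots,\ell^n\}L(x_1-\xi_1),\\
\dot r&=x_1^m+\sum_{i=1}^n\Big(\frac{\xi_i}{\gamma^{i-1}}\Big)^m+\omega(1-\omega)\,\mathrm e^{x_1^2}.
\end{aligned}
\right. \label{law}
\end{equation}
With $\eta=(\xi,\ln r)\in\mathbf R^{n+1}$, this has the form (\ref{ctrl}). Since $\omega=1$ whenever $v\leq0$, the maximum in (\ref{law}) is positive. Hence the controller is of class $\alpha$. For $\alpha=1$ the maximum drops out and the controller is smooth.

The input $u_0$ is negative when $\omega=1$ and positive when $\omega=0$. During the transition, an increase of $r$ lowers $\omega$, so a large output hastens the reversal.

\begin{theorem}\label{the2}
Let Assumption \ref{ass} and (\ref{cond}) hold. Then the controller (\ref{law}), which does not depend on $c$, solves Problem \ref{prob}. Along each solution there are $C,\kappa>0$ such that, on $[t_0,T)$,
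\begin{equation}
|x_0|\leq Cs^2,\qquad|u_0|\leq Cs,\qquad\|x\|+\|\xi\|+|u|\leq C\exp\left(-\kappa s^{2-m}\right). \label{est}
\end{equation}
\end{theorem}

\begin{proof}
Fix a maximal solution on $[t_0,t_1)$, $t_1\leq T$. Both $r$ and $\gamma\geq1$ are nondecreasing. We show that an unbounded $\gamma$ forces $t_1=T$ and (\ref{est}), and then that a bounded $\gamma$ is impossible.

\emph{Step 1: the $x_0$-subsystem.} Let $U=\sg{\bar v-\omega}^{\alpha}\max\{\bar v,\omega\}^{1-\alpha}$. Then
\begin{equation}
s\dot v=2v-\frac{u_0}{s}=2\sqrt{1+v^2}\,(\bar v-U). \label{v}
\end{equation}
If $\bar v\leq0$, then $\omega=1$ and $U\leq-1<\bar v$. If $0<\bar v\leq\omega$, then $U\leq0$. If $\bar v>\omega$, then $U\leq\bar v$, with equality when $\omega=0$. Thus $v$ is nondecreasing, and $\dot v=0$ when $v\geq2$. So $v$ is bounded, which gives the first two bounds in (\ref{est}) on $[t_0,t_1)$.

Once $v$ is positive, $\gamma v$ is nondecreasing. Hence $\omega$ and
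\[
\delta=\omega-\bar v
\]
are nonincreasing. Moreover, either $v\leq0$ and $\omega=1$ throughout, or $v\geq\kappa$ near $t_1$. In both cases
\begin{equation}
\kappa s|\delta|^\alpha\leq|u_0|\leq Cs|\delta|^\alpha\quad\text{near }t_1. \label{u0}
\end{equation}

\emph{Step 2: the case $\gamma\to\infty$.} If $v\leq0$ throughout, then $\omega=1$ and $u_0\leq-2s$. Otherwise $\gamma v\to\infty$, so $\omega=0$ and $u_0=2sv$ near $t_1$. In either case, near $t_1$ we have $\ell=\pm\gamma$ with a constant sign and
\begin{equation}
\omega(1-\omega)=0,\qquad u_0\ell=\gamma|u_0|,\qquad|u_0|\geq\kappa s\geq\kappa T\gamma^{-1/m}. \label{gear}
\end{equation}
Let $g=\max_i|\xi_i|/\gamma^{i-1}$. By (\ref{law}), $|u|\leq C|u_0|\gamma^ng$ and $\int_{t_0}^t(x_1^m+g^m)\leq\gamma(t)$. In view of (\ref{m}) and (\ref{gear}), Lemma \ref{lem1} applies near $t_1$ with $\Gamma=\gamma$ and gives $|x_j|\leq C\gamma^{d_j}$.

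Put $z_i=x_i/\ell^{i-1}$, $\hat z_i=\xi_i/\ell^{i-1}$ and $Z=(\hat z,z-\hat z)$. Since $d_j(p_{ij}-1)+j-i=d_jp_{ij}-d_i\leq\theta_m$,
\[
\frac{|\phi_i|}{\gamma^{i-1}}\leq c\sum_{j\leq i}\left(1+|x_j|^{p_{ij}-1}\right)\gamma^{j-i}|z_j|\leq C\gamma^{\theta_m}\|Z\|.
\]
Hence, near $t_1$, the closed loop takes the form
\[
\dot Z=\gamma|u_0|\,\mathcal AZ-\frac{\dot\gamma}{\gamma}\,\mathcal DZ+\Psi,\qquad\|\Psi\|\leq C\gamma^{\theta_m}\|Z\|.
\]
Let $V=\gamma^{-2/m}Z\tr PZ$. By the second inequality in (\ref{lmi}), the terms of $\dot V$ that contain $\dot\gamma$ have a nonpositive sum. The first inequality and (\ref{gear}) then give
\[
\dot V\leq\left(-\kappa\gamma^{1-1/m}+C\gamma^{\theta_m}\right)V.
\]
By (\ref{m}), the negative term dominates near $t_1$. Since $\gamma\geq(T/s)^m$, it follows that $\dot V\leq-\kappa s^{1-m}V$ there, and so
\begin{equation}
V\leq C\exp\left(-\kappa s^{2-m}\right). \label{V}
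\end{equation}
In particular, $V^{m/2}$ and $s^{-m}V^{m/2}$ are bounded near $t_1$. The last term of $\dot r$ vanishes by (\ref{gear}), so
\[
\dot r\leq C\|Z\|^m\leq C\gamma V^{m/2}\leq C(r+1).
\]
Thus $r$ is bounded. As $\gamma\to\infty$, we must have $t_1=T$, and $\gamma\leq Cs^{-m}$. The last bound in (\ref{est}) follows from (\ref{V}) and $\|x\|+\|\xi\|+|u|\leq C\gamma^{n+1}V^{1/2}$. This proves the theorem when $\gamma\to\infty$.

\emph{Step 3: the case of bounded $\gamma$.} Now $t_1<T$ and $x_1^m$ is integrable. The state $\xi$ solves a linear equation with bounded coefficients and integrable forcing. Hence $\xi$ and $u$ are bounded, as are $x_0$ and $\ln r$. It suffices to prove that $x$ is bounded, because this contradicts maximality.

If $\lim_{t\to t_1}\delta\neq0$, then $|u_0|\geq\kappa$ near $t_1$ by (\ref{u0}). Lemma \ref{lem1} with $\Gamma=1$ and $g=0$ shows that $x$ is bounded.

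It remains to treat $\delta\to0$, that is, a possible escape at the reversal. From here on we work near $t_1$ and put $\tau=t_1-t\leq1$. We have $\delta\geq0$. Also $v$ becomes positive, since otherwise $\delta\geq1$. So $\bar v$ and $\omega$ have a common limit in $(0,1)$. Since $U\leq0$, (\ref{v}) gives $\dot v\geq\kappa$, and hence $\dot\delta\leq-\kappa$. Using also (\ref{u0}) and the boundedness of $r$, we obtain
\begin{equation}
\kappa\tau\leq\delta\leq1,\qquad\kappa\delta^\alpha\leq|u_0|\leq C\delta^\alpha,\qquad\int^{t_1}\mathrm e^{x_1^2}\,\mathrm dt<\infty. \label{rev}
\end{equation}

All positive powers of $|x_1|$ are now integrable, and so is $\phi_1$. Lemma \ref{lem1} applies with any integer $q\geq m$ in place of $m$, with $g=0$ and $\Gamma=\delta^{-\alpha/(1-\theta_q)}$. As $q\to\infty$,
\[
\frac{\alpha(j-1+3/q)}{1-\theta_q}\to\frac{\alpha(j-1)}{1-\theta_\infty}\leq\mu_j.
\]
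Therefore, for every $\varepsilon>0$,
\begin{equation}
|x_j|\leq C_\varepsilon\delta^{-\mu_j-\varepsilon}\leq C'_\varepsilon\tau^{-\mu_j-\varepsilon},\quad1\leq j\leq n. \label{rough}
\end{equation}
The first of these bounds and (\ref{rev}) give $|u_0||x_{j+1}|^{\alpha/\mu_{j+1}}\leq C_\varepsilon\tau^{-\varepsilon}$. Since $\mu_{j+1}-\alpha=\mu_j+1$,
\begin{equation}
|u_0x_{j+1}|\leq C_\varepsilon\tau^{-\varepsilon}|x_{j+1}|^{(\mu_j+1)/\mu_{j+1}},\quad1\leq j<n. \label{couple}
\end{equation}

\emph{Step 4: growth at the critical rate is excluded.} For $j\geq2$ put $w_j=\tau^{\mu_j}x_j$, and let a prime denote differentiation in $\vartheta=-\ln\tau$. Define
\[
G_j=\tau^{\mu_j+1}u_0x_{j+1}=\tau^{-\alpha}u_0w_{j+1}\quad(2\leq j<n),\qquad G_n=\tau^{\mu_n+1}u.
\]
By (\ref{cond}), $|x_j|+|x_j|^{p_{jj}}\leq2+2|x_j|^{1+1/\mu_j}$, and $\mu_lp_{jl}<\mu_j+1$ for $1\leq l<j$. We bound the terms with $l<j$ in Assumption \ref{ass} by (\ref{rough}) with small $\varepsilon$. This gives, for some $\varepsilon_0>0$,
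\begin{equation}
\left|w_j'+\mu_jw_j-G_j\right|=\tau^{\mu_j+1}|\phi_j|\leq C\left(|w_j|^{1+1/\mu_j}+\mathrm e^{-\varepsilon_0\vartheta}\right). \label{w}
\end{equation}
We prove by induction on $j$ that
\begin{equation}
\liminf_{\vartheta\to\infty}|w_j|=0,\quad2\leq j\leq n. \label{inf}
\end{equation}
If this fails for $j=2$, then near $t_1$ the product $u_0x_2$ has a constant sign and $|u_0x_2|\geq\kappa\tau^{\alpha-\mu_2}=\kappa/\tau$. Since $\phi_1$ is integrable, $|x_1|\geq\kappa\ln(1/\tau)-C$. This contradicts the integrability of $\mathrm e^{x_1^2}$.

Suppose that (\ref{inf}) holds for $j$ and fails for $j+1$. By (\ref{rev}), $\sigma G_j\geq\kappa$ for a fixed sign $\sigma$ and all large $\vartheta$. By (\ref{w}), there is $a>0$ such that $\sigma w_j'\geq\kappa/2$ whenever $|w_j|\leq a$ and $\vartheta$ is large. So $w_j$ leaves $[-a,a]$ at a finite value of $\vartheta$ and cannot return. This contradicts (\ref{inf}) for $j$.

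\emph{Step 5: the state is bounded.} We show, for $j=n,n-1,\ldots,2$, that $G_j$ and $w_j$ decay exponentially in $\vartheta$. This holds for $G_n$ because $u$ is bounded. If it holds for $G_j$, then (\ref{w}) gives $a>0$ such that, almost everywhere,
\[
|w_j|'\leq-\frac{\mu_j}{2}|w_j|+C\mathrm e^{-\kappa\vartheta}\quad\text{when }|w_j|\leq2a.
\]
The interval $[-a,a]$ is thus forward invariant for large $\vartheta$, and $w_j$ visits it at arbitrarily large $\vartheta$ by (\ref{inf}). Hence $w_j$ decays exponentially. If $j\geq3$, then (\ref{couple}) gives
\[
|G_{j-1}|\leq C_\varepsilon\mathrm e^{\varepsilon\vartheta}|w_j|^{(\mu_{j-1}+1)/\mu_j},
\]
which decays exponentially for small $\varepsilon$. This completes the induction.

Consequently, the locally Lipschitz function $\varrho=\max\{1,|x_2|^{1/\mu_2},\ldots,|x_n|^{1/\mu_n}\}$ satisfies $\varrho\leq C\tau^{-\lambda}$ for some $\lambda<1$. By (\ref{cond}), (\ref{couple}), and (\ref{rough}) for $x_1$, we have $|\dot x_j|\leq C_\varepsilon\tau^{-\varepsilon}\varrho^{\mu_j+1}$ for all $j\geq2$ and $\varepsilon>0$. Therefore, almost everywhere,
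\[
\dot\varrho\leq C_\varepsilon\tau^{-\varepsilon}\varrho^2\leq C'_\varepsilon\tau^{-\lambda-\varepsilon}\varrho.
\]
With $\varepsilon<1-\lambda$, Gronwall's inequality shows that $\varrho$ is bounded. Then $\dot x_1=u_0x_2+\phi_1$ is integrable, so $x$ is bounded, as Step 3 required.
\end{proof}

Since $p_{ij}^*>p_{jj}^*$ for $i>j$, Theorems \ref{the1} and \ref{the2} combine into an exact criterion when each state carries its own exponent.

\begin{corollary}\label{cor}
Let $p_{ij}=p_j>1$ for all $i\geq j$, and let $c,T>0$ and $\alpha\in(0,1]$. Problem \ref{prob} has a solution of class $\alpha$ if and only if
\[
p_j\leq1+\frac{1}{(1+\alpha)(j-1)},\quad j=2,\ldots,n.
\]
It has a smooth solution if and only if $p_j\leq(2j-1)/(2j-2)$ for $j=2,\ldots,n$.
\end{corollary}

For a common exponent $p$, the condition for $j=n$ implies the others. If $(2n-1)/(2n-2)<p<n/(n-1)$, the largest H\"older exponent that the law for $u_0$ can have is exactly
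\[
\alpha=\frac{1}{(n-1)(p-1)}-1\in(0,1).
\]

Unlike the design in \cite{ZZFL}, the controller (\ref{law}) is nonlinear, and the constants in (\ref{est}) are not given explicitly in terms of the initial state. In return, it handles superlinear growth in the unmeasured states and needs no bound on $c$. We have not shown that the off-diagonal conditions in (\ref{cond}) are necessary when the $p_{ij}$ are chosen independently.

\section{A Worked Example}

Consider the three-state chained system, to which the bilinear model in \cite{ZZFL} reduces, with a superlinear drift:
\begin{equation}
\dot x_0=u_0,\quad\dot x_1=u_0x_2,\quad\dot x_2=u+a_1(t)x_1+a_2(t)\sg{x_2}^{p}. \label{ex}
\end{equation}
Here $a_1$ and $a_2$ are unknown, continuous and bounded. The critical exponent for smooth feedback is $3/2$, whereas it is $2$ for the double integrator \cite{MPD,APA}.

The value $3/2$ can be seen in closed form. Take $a_1=0$, $a_2=1$, $u=0$ and the law $u_0=-3x_0/s-\beta s/2$ with $\beta>0$. For each $t_1\in(0,T)$ there is a solution with
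\[
u_0=-\frac{\beta s\tau}{T-t_1},\qquad x_2=\big((p-1)\tau\big)^{-1/(p-1)},\qquad\tau=t_1-t.
\]
Along it, $|\dot x_1|$ is of order $\tau^{1-1/(p-1)}$, so the output stays bounded precisely when $p>3/2$. At $p=3/2$ we have $|x_1|\sim4\beta\ln(1/\tau)$. Every positive power of this output is integrable, which is the reason for the exponential term in (\ref{law}).

For $1<p\leq3/2$, Assumption \ref{ass} holds with all $p_{ij}=3/2$. Take $m=6$, so that $\theta_6=3/4<5/6$. The inequalities (\ref{lmi}) hold with $K=L\tr=[1,1]$ and
\[
P=\mathrm{diag}\left\{\begin{bmatrix}3&1\\1&2\end{bmatrix},\ 7\begin{bmatrix}2&-1\\-1&3\end{bmatrix}\right\}.
\]
With $\gamma=r+(T/s)^6$, $\omega=\chi(-\gamma x_0/s^2)$ and $\ell=(1-2\omega)\gamma$, the controller is
\begin{align*}
u_0&=-\frac2s\Big(x_0+\omega\sqrt{x_0^2+s^4}\Big),&u&=-u_0\left(\ell^2\xi_1+\ell\xi_2\right),\\
\dot\xi_1&=u_0\left(\xi_2+\ell(x_1-\xi_1)\right),&\dot\xi_2&=u+u_0\ell^2(x_1-\xi_1),\\
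\dot r&=x_1^6+\xi_1^6+(\xi_2/\gamma)^6+\omega(1-\omega)\,\mathrm e^{x_1^2}.
\end{align*}
By Theorem \ref{the2}, this single smooth controller brings the states and inputs of (\ref{ex}) to zero at time $T$, for all such $a_1$, $a_2$ and $p$.

\section{Conclusion}

We have found the exact growth limit for prescribed-time output feedback of the chained system (\ref{sys}) when each state carries its own exponent and convergence is required from every initial time and state. Smooth finite-dimensional controllers tolerate the power $(2j-1)/(2j-2)$ of $x_j$, $j\geq2$, and no higher one. The limit rises toward the integrator-chain value $j/(j-1)$ as the H\"older exponent of the first input law decreases to zero. The loss occurs when this input reverses sign, and one adaptive gain that also drives the reversal attains the limit.

\end{document}
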